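# Accelerated Gossip over Balanced Directed Graphs using Random Euler Tours

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When data is spread over many machines with no server, the speed of training depends on how fast the network can average vectors. On an undirected graph with $n$ nodes, plain gossip needs order $n^2$ rounds in the worst case, and momentum reduces this to order $n$ [Olshevsky, 2017]. One-way links give the gossip matrix complex eigenvalues, on which momentum may diverge. Islamov [2022] asked whether gossip, and the optimal methods built on it, can still be accelerated.

We study this question for averaging and for the problem
$$\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^n f_i(\theta).\tag{1}$$
The loss $f_i$ is known only to node $i$ and is $L$-smooth and $\sigma$-strongly convex. We write $\kappa=L/\sigma$.

Our setting is a balanced directed graph with integer weights, for example an unweighted graph in which each node has equal in-degree and out-degree. We prove three results.

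1. **The inverse of the gossip matrix is almost symmetric.** Its skew-symmetric part is an average of those of directed rings, read off a random Euler tour. That part has norm $O(n)$, although the inverse can have norm of order $n^2$ (Theorem 4.1).
2. **Momentum therefore works.** With bounded degrees, averaging takes $O(n^{3/2}\log\frac1\varepsilon)$ rounds, and (1) takes $O(n^{3/2}\sqrt\kappa\log\frac1\varepsilon)$ rounds. The nodes are anonymous, store $O(1)$ vectors, and know only upper bounds on $n$ and the degrees (Theorems 4.5 and 5.1).
3. **Both bounds are optimal** among methods whose coefficients do not depend on the graph or the data, as long as $\varepsilon$ is not exponentially small (Theorem 6.2).

For such methods the directed counterpart of Olshevsky's linear time is thus $\Theta(n^{3/2})$.

## 2 Literature overview

On undirected networks, Chebyshev polynomials of the gossip matrix give the optimal communication complexity [Scaman et al., 2017]. Olshevsky [2017] obtains linear-time averaging from an upper bound on $n$ alone. Both arguments use symmetry.

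Directed methods are usually built on push-sum; see the survey of Nedić et al. [2018]. On regular directed graphs the lazy walk mixes in $O(n^2)$ steps [Boczkowski et al., 2018]. Combined with ADOM+ [Kovalev et al., 2021a], this gives $O(n^2\sqrt\kappa\log\frac1\varepsilon)$ rounds for (1). We know of no earlier subquadratic bound for graph-independent coefficients. Islamov [2022] derives a directed method, DiPGD, by preconditioning the dual problem. His attempt at three-point acceleration stops because an asymmetric matrix supplies no function value for the proof.

Hong and Yavneh [2022] and Akian et al. [2022] give conditions on a complex spectrum under which Nesterov's scheme accelerates a linear iteration. In those works the spectral condition is a hypothesis. We show that integer weights force a condition of this kind after a simple inner loop.

Another line of work recovers the minimal polynomial of the particular network by exact rank computations, and then averages in $O(n)$ rounds [Sundaram and Hadjicostis, 2007; Jiang and Charalambous, 2023]. Such methods, like routing with node identifiers, are outside the scope of our lower bound.

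Theorem 4.1 is a relative of the BEST theorem, which counts Euler tours by a determinant [van Aardenne-Ehrenfest and de Bruijn, 1951]. A physical analogue is the quantized Hall resistance of certain planar networks [Shimshoni and Auerbach, 1997]. To our knowledge the identity itself is new.

## 3 Dual reformulation

Local vectors are the rows of $n\times d$ matrices, measured in the Frobenius norm. For $n\times n$ matrices we use the operator norm. Let $\Pi=\mathbf I-\frac1n\mathbb 1\mathbb 1^\top$. The dual of (1) is
$$\min_{Y:\ \mathbb 1^\top Y=0}\ \Phi(Y):=\sum_{i=1}^n f_i^*(y_i).\tag{2}$$
Let $\theta^*$ solve (1), and let $\Theta^*$ have all rows equal to $\theta^*$. The solution $Y^*$ of (2) has rows $\nabla f_i(\theta^*)$, and $\nabla\Phi(Y^*)=\Theta^*$. As in [Islamov, 2022], node $i$ can evaluate $\nabla f_i^*$.

### 3.1 Choice of gossip matrix

Let $n\ge2$. Let $w_{ij}\ge0$ be positive exactly when node $i$ receives messages from node $j\neq i$. The gossip matrix is the Laplacian
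$$[\mathbf Ax]_i=\sum_jw_{ij}(x_i-x_j),$$
and one multiplication by $\mathbf A$ is one round.

**Assumption 3.1.** *The graph is strongly connected and balanced, that is, $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. Every net flow $w_{ij}-w_{ji}$ is an integer.*

Then $\mathbf A$ is invertible on $\mathbb 1^\perp$. The nodes know bounds
$$\Delta\ge\max_i\mathbf A_{ii},\qquad \chi\ge\|\mathbf A^\dagger\|.$$
The matrix $\mathbf W=\mathbf I-\mathbf A/\Delta$ is doubly stochastic, and $\Delta\|\mathbf A^\dagger\|$ is its relaxation time in the sense of Chatterjee [2023].

If $x^\top\mathbf Ax\ge\mu\|x\|^2$ on $\mathbb 1^\perp$, we may take $\chi=1/\mu$. For integer weights we may always take $\chi=n^2/2$. Indeed, for $x\perp\mathbb 1$, a path between the extreme entries gives
$$x^\top\mathbf Ax=\frac12\sum_{i,j}w_{ij}(x_i-x_j)^2\ge\frac{(\max x-\min x)^2}{2n}\ge\frac{2\|x\|^2}{n^2}.\tag{3}$$

**Remark 3.2.** Any balanced weights can be rounded to satisfy Assumption 3.1. Scale the smallest positive weight to 1. By the integrality theorem for circulations, each weight can then be rounded up or down so that balance is kept. This changes $\mu$ and $\Delta$ by a factor of at most 2. The rounding is a global computation, and unweighted balanced graphs do not need it.

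## 4 The preconditioner is almost symmetric

For averaging, DiPGD multiplies the gradient $\mathbf A^\top\mathbf AX$ by $\mathbf P=(\mathbf A^\top)^\dagger$, which yields the step $X\mapsto X-\eta\mathbf AX$. Its guarantee is $O(\frac\Delta\mu\log\frac1\varepsilon)$ rounds. We accelerate it by examining $\mathbf P$ itself.

### 4.1 Rings are the worst case

For an ordering $\omega$ of the nodes, let $\mathbf R_\omega$ be the Laplacian of the unit-weight directed ring that follows $\omega$. This ring need not be a subgraph of the network. Let $[\Sigma_\omega]_{ij}$ be $1$, $-1$ or $0$ according to whether $i$ precedes, follows or equals $j$.

**Theorem 4.1.** *Under Assumption 3.1 there is a random ordering $\omega$ such that*
$$\mathbf A^\dagger-(\mathbf A^\dagger)^\top=\Pi\,\mathbb E[\Sigma_\omega]\,\Pi=\mathbb E\big[\mathbf R_\omega^\dagger-(\mathbf R_\omega^\dagger)^\top\big].\tag{4}$$
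*Consequently $\|\mathbf P-\mathbf P^\top\|\le\cot(\pi/n)\le n/\pi$. The first inequality is an equality for the directed ring.*

*Proof.* For integer weights, attach a loop to every node. Then $\omega$ is the order in which a uniformly random Euler tour traverses these loops. See Appendix A. □

**Remark 4.2.** Testing (4) on an eigenvector shows that every eigenvalue of $\mathbf A$ satisfies
$$|\operatorname{Im}\lambda|\le\frac n{2\pi}|\lambda|^2.$$
So modes that relax on a time scale much longer than $n$ are nearly real. Integrality is essential. A ring with forward weight $1+1/n$ and backward weight $1$ has an eigenvalue whose real and imaginary parts are both of order $n^{-2}$.

**Remark 4.3.** For a reversible walk, the expected time to travel $u\to v\to w\to u$ equals that of the reversed trip [Coppersmith et al., 1993]. On an Eulerian multigraph with $m$ arcs, the two times differ by at most $m$. To see this, let $\mathbf d$ be the degree vector. The hitting time from $u$ to $v$ is $(e_u-e_v)^\top\mathbf A^\dagger(\mathbf d-me_v)$. By (4), the difference is $-m$ times the expectation of $[\Sigma_\omega]_{uv}+[\Sigma_\omega]_{vw}+[\Sigma_\omega]_{wu}\in[-1,1]$.

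### 4.2 Pure averaging case

Theorem 4.1 suggests applying momentum only once in order $n\Delta$ rounds. Put $T=\lceil n\Delta\rceil$ and $\beta=(\frac T{T+1})^{7T}$. Given $Y$, run $7T$ gossip steps anchored at $Y$:
$$U^0=Y,\qquad U^{s+1}=\frac{Y+T\,\mathbf WU^s}{T+1},\qquad \mathbf QY:=\frac{Y-U^{7T}}{1-\beta}.\tag{5}$$
Use $\mathbf Q$ in the three-point scheme, with $Z^0=X^0$ and $\alpha_k=\frac2{k+2}$:
$$
\begin{aligned}
Y^k&=(1-\alpha_k)X^k+\alpha_kZ^k,\\
X^{k+1}&=Y^k-\tfrac12\mathbf QY^k,\\
Z^{k+1}&=Z^k-\tfrac1{2\alpha_k}\mathbf QY^k.
\end{aligned}\tag{6}
$$
One *run* consists of $\lceil6\sqrt{1+\Delta\chi/T}\rceil$ iterations, after which we restart from the last $X^k$. We call this method **Di**rected **A**nchored **G**ossip (DiAG). Any upper bound on the number of nodes can serve as $n$.

### 4.3 Convergence analysis of DiAG

**Lemma 4.4.** *On $\mathbb 1^\perp$ we have $\mathbf Q^{-1}=\mathbf H+\mathbf B$, where $\mathbf H$ is symmetric, $\mathbf B$ is skew-symmetric, and*
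$$\tfrac78\mathbf I\preceq\mathbf H\preceq\big(\tfrac98+\Delta\chi/T\big)\mathbf I,\qquad\|\mathbf B\|\le\tfrac38 .$$

The lemma supplies the missing function value, namely $\varphi(x)=\frac12x^\top\mathbf H^{-1}x$. The vector $g=\mathbf Qy$ is the exact gradient of $\varphi$ at $y-\mathbf Bg$. The displacement $\mathbf Bg$ is orthogonal to $g$, so it causes no first-order error.

**Theorem 4.5.** *Let Assumption 3.1 hold. One run of DiAG takes at most $49\sqrt{T(T+\Delta\chi)}$ rounds. It applies a matrix $\mathbf C$ with*
$$\mathbf C\mathbb 1=\mathbf C^\top\mathbb 1=\mathbb 1,\qquad\|\mathbf C\Pi\|\le\tfrac12.$$
*In particular, for integer weights DiAG reduces the distance to the average by a factor $\varepsilon$ within $49\,\Delta\,n^{3/2}\lceil\log_2\frac1\varepsilon\rceil$ rounds.*

*Proof.* The lemma and the theorem are proved in Appendix B. □

A symmetric $\mathbf A$ satisfies Assumption 3.1 at every scale, so it can be scaled to have $T=1$. Theorem 4.5 then gives the Chebyshev rate $O(\sqrt{\Delta\chi})$.

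## 5 General problem

We solve (2) with $\mathbf I-\mathbf C$ in place of the projection $\Pi$. The projection error is fed back through a variable $E$, an idea taken from ADOM [Kovalev et al., 2021b]. Let $Z^0=X^0$, $E^0=0$ and $\gamma_k=\sigma(k+1)/8$, and iterate
$$
\begin{aligned}
Y^k&=(1-\alpha_k)X^k+\alpha_kZ^k, &\Theta^k&=\nabla\Phi(Y^k),\\
X^{k+1}&=Y^k-\sigma(\mathbf I-\mathbf C)\Theta^k, &V^k&=E^k-\gamma_k\Theta^k,\\
E^{k+1}&=\mathbf CV^k, &Z^{k+1}&=Z^k+V^k-E^{k+1}.
\end{aligned}\tag{7}
$$
We start from $X^0=0$, restart from the last $X^k$ every $\lceil8\sqrt\kappa\rceil$ iterations, and output $\Theta=\nabla\Phi(X^k)$. We call this method DualDiAG.

**Theorem 5.1.** *Let Assumption 3.1 hold and $\varepsilon\le\frac12$. DualDiAG finds $\Theta$ with*
$$\|\Theta-\Theta^*\|\le\varepsilon\big(\|\Theta^*\|+\|Y^*\|/\sigma\big)\tag{8}$$
*using $O(\sqrt\kappa\log\frac1\varepsilon)$ evaluations of each $\nabla f_i^*$ and $O\big(\sqrt{\kappa T(T+\Delta\chi)}\log\frac1\varepsilon\big)$ rounds.*

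*Proof.* See Appendix C. □

For integer weights and $\chi\ge n$, the number of rounds is $O(\Delta\sqrt{\kappa n\chi}\log\frac1\varepsilon)$.

## 6 Lower bounds

**Definition 6.1.** A *uniform method* keeps a list of matrices with one row per node. The list initially contains the input for averaging, or the zero matrix for problem (1). Each step appends one of the following:

- a real linear combination of earlier matrices;
- the product of $\mathbf A$ with an earlier matrix, at the cost of one round;
- for problem (1), the result of applying $\nabla f_i$, $\nabla f_i^*$ or $\operatorname{prox}_{\gamma f_i}$ row by row to an earlier matrix.

The output is the last matrix. The schedule and coefficients may depend on $n,\chi,\sigma,L,\varepsilon,d$, but not otherwise on the graph or the data.

Memory and local computation are unlimited. The class contains DiPGD and its Halpern and Nesterov variants, Chebyshev gossip, gradient tracking, ADOM, ADOM+ and our two methods.

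Let $\mathcal G(n,\chi)$ be the set of simple, unweighted, strongly connected directed graphs with at most $n$ nodes, all in-degrees and out-degrees equal to 2, and $\|\mathbf A^\dagger\|\le\chi$.

**Theorem 6.2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $n\le\chi\le n^2$ and $\varepsilon\le\varepsilon_0$.*

1. *Let $\log\frac1\varepsilon\le\sqrt n$. A uniform method that reduces the distance to the average by a factor $\varepsilon$, for all inputs and all graphs in $\mathcal G(n,\chi)$, uses at least $c\sqrt{n\chi}\log\frac1\varepsilon$ rounds.*
2. *Let $\kappa\ge4$, $\varepsilon\le\kappa^{-2}$ and $\sqrt\kappa\log\frac1\varepsilon\le\sqrt n$. In a suitable dimension $d$, a uniform method that guarantees (8), for all instances of (1) on all graphs in $\mathcal G(n,\chi)$, uses at least $c\sqrt{\kappa n\chi}\log\frac1\varepsilon$ rounds.*

*Proof.* The method must be stable on all directed rings and fast on all undirected cycles. Appendix D shows that these two costs multiply. □

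These bounds match Theorems 4.5 and 5.1 up to constants. Taking $\chi=n^2$ gives the exponent $3/2$. Some lower limit on $\varepsilon$ is necessary: $\mathcal G(n,\chi)$ is finite, so a single polynomial averages exactly on all its graphs.

**Remark 6.3.** Part 1 also covers nonlinear anonymous protocols with differentiable rules, in which a node updates its state from that state and the sum of the messages it receives. At the zero input, all nodes of all graphs in the class follow the same trajectory. The Jacobian of the output there is therefore a graph-independent polynomial in $\mathbf A$, and it inherits the guarantee.

## 7 Future work

We have determined the complexity of uniform methods for bounded degrees, but not the best dependence on $\Delta$. We also do not know whether anonymous linear protocols can beat $n^{3/2}$ by sending different messages on different links. Finally, it would be useful to replace the inner loop (5) with the randomized cycle updates of Islamov [2022].

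## A Proof of Theorem 4.1

**Step 1: grounding.** Let $\mathbf A_0=\mathbf A+e_1e_1^\top$. If $\mathbf A_0x=y$ with $y\perp\mathbb 1$, then summing the coordinates gives $x_1=0$, and so $\mathbf Ax=y$. Hence $\mathbf A_0$ is invertible and $\mathbf A^\dagger=\Pi\mathbf A_0^{-1}\Pi$. For the first equality in (4) it suffices to prove
$$\mathbf A_0^{-1}-\mathbf A_0^{-\top}=\mathbb E[\Sigma_\omega].\tag{9}$$

**Step 2: passing to arcs.** Suppose first that all weights are integers. Draw $w_{ij}$ arcs from $i$ to $j$. Add a loop $\ell_i$ at every node $i$, and one more loop $r$ at node 1. Let $d_i$ be the resulting in-degree of $i$, which equals its out-degree, and let $\mathbf D=\operatorname{diag}(d_i)$.

For arcs $a\ne r$, define the incidence matrices
$$[\mathbf N_+]_{ai}=1\{a\text{ enters }i\},\qquad[\mathbf N_-]_{ia}=1\{a\text{ leaves }i\}.$$
Then $\mathbf D-\mathbf N_-\mathbf N_+=\mathbf A_0$. So $\mathbf M:=\mathbf I-\mathbf N_+\mathbf D^{-1}\mathbf N_-$ is invertible, with $\mathbf M^{-1}=\mathbf I+\mathbf N_+\mathbf A_0^{-1}\mathbf N_-$. In particular,
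$$[\mathbf M^{-1}]_{\ell_i\ell_j}=[\mathbf A_0^{-1}]_{ij}\qquad(i\ne j).\tag{10}$$

**Step 3: averaging minors.** Independently at each node, choose a uniformly random bijection from incoming to outgoing arcs. Together these form a permutation $\tau$ of the arcs. Let $\mathbf S_\tau$ be its matrix, with ones in the positions $(a,\tau(a))$. Let $\mathbf M_\tau$ be $\mathbf I-\mathbf S_\tau$ with row and column $r$ deleted, so that $\mathbb E\mathbf M_\tau=\mathbf M$.

We claim that every minor of $\mathbf M$ is the expectation of the same minor of $\mathbf M_\tau$. The choice at node $i$ fills one $d_i\times d_i$ block of $\mathbf S_\tau$. By the expansion of the determinant of a sum, a minor of $\mathbf M_\tau$ is a linear combination of minors of this block, with coefficients that do not involve the block.

A minor of the block of order 0 or 1 has expectation $1$ or $1/d_i$, respectively. A minor of order at least 2 has expectation 0, because swapping two of its rows preserves the distribution and changes the sign. These are exactly the minors of the block with all entries $1/d_i$. Replacing the independent blocks one at a time proves the claim. Thus
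$$\det\mathbf M=\mathbb E\det\mathbf M_\tau,\qquad\operatorname{adj}\mathbf M=\mathbb E\operatorname{adj}\mathbf M_\tau.\tag{11}$$

**Step 4: only Euler tours are asymmetric.** The matrix $\mathbf M_\tau$ is block diagonal over the cycles of $\tau$. The cycle $r,a_1,\dots,a_k$ gives a possibly empty block with determinant 1. The inverse of this block has entry $1\{s\le t\}$ in position $(a_s,a_t)$. Each other cycle gives a ring Laplacian, which has corank 1 and the all-ones adjugate. There are three cases.

- If $\tau$ has one cycle, it is an Euler tour. Then $\det\mathbf M_\tau=1$ and $\operatorname{adj}\mathbf M_\tau=\mathbf M_\tau^{-1}$.
- If $\tau$ has two cycles, then $\det\mathbf M_\tau=0$. The adjugate is all ones on the cycle avoiding $r$ and zero elsewhere, so it is symmetric.
- If $\tau$ has at least three cycles, the corank is at least 2. Both the determinant and the adjugate vanish.

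Hence (11) gives
$$\mathbf M^{-1}-\mathbf M^{-\top}=\mathbb E\big[\mathbf M_\tau^{-1}-\mathbf M_\tau^{-\top}\ \big|\ \tau\text{ is an Euler tour}\big].$$
Order the nodes by when their loops $\ell_i$ appear after $r$. Then (10) yields (9).

**Step 5: real symmetric weights.** In general,
$$w_{ij}=\min(w_{ij},w_{ji})+(w_{ij}-w_{ji})_+,$$
and the second terms are balanced integer weights. Suppose all the minima are rational. Replace a common weight $u/v$ between $i$ and $j$ by $u$ new two-way paths, each with $v$ unit links. The enlarged graph is balanced and has integer weights.

Eliminating the interior nodes of such a path leaves a two-way link of weight $1/v$. So $\mathbf A_0$ is a Schur complement of the enlarged grounded matrix, and $\mathbf A_0^{-1}$ is a principal submatrix of its inverse. Restricting the ordering to the original nodes proves (9). Real minima follow by continuity, since the convex hull of the matrices $\Sigma_\omega$ is closed.

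**Step 6: rings.** List the nodes in the order $\omega$, and let $\mathbf U$ be the upper triangular all-ones matrix. Then $\mathbf R_\omega\mathbf Uy=y$ for $y\perp\mathbb 1$, so $\mathbf R_\omega^\dagger=\Pi\mathbf U\Pi$. Since $\mathbf U-\mathbf U^\top=\Sigma_\omega$, this proves the second equality in (4).

The normal matrix $\mathbf R_\omega^\dagger$ has nonzero eigenvalues
$$(1-e^{2\pi\mathrm ik/n})^{-1}=\tfrac12+\tfrac{\mathrm i}2\cot(\pi k/n),\qquad 0<k<n.$$
So $\|\mathbf R_\omega^\dagger-(\mathbf R_\omega^\dagger)^\top\|=\cot(\pi/n)$, and convexity of the norm finishes the proof. □

## B Convergence of DiAG

We have $\mathbf Q\mathbb 1=\mathbf Q^\top\mathbb 1=0$. The method therefore preserves the average, and we may work with a single column in $\mathbb 1^\perp$.

On this space let $\mathbf G=(\mathbf I-\mathbf W)^{-1}=\Delta\mathbf A^\dagger$. Since $\|\mathbf W\|\le1$, the symmetric part of $\mathbf G$ is positive semidefinite. Also $\|\mathbf G\|\le\Delta\chi$. By Theorem 4.1, the skew-symmetric part of $\mathbf G$ has norm at most $n\Delta/(2\pi)\le T/4$.

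*Proof of Lemma 4.4.* The recursion (5) has fixed point $\mathbf JY$, where $\mathbf J=(\mathbf I+T(\mathbf I-\mathbf W))^{-1}$. Hence
$$Y-U^{7T}=(\mathbf I-\beta\mathbf W^{7T})(\mathbf I-\mathbf J)Y.$$
Using $(\mathbf I-\mathbf J)^{-1}=\mathbf I+\mathbf G/T$, we get
$$\mathbf Q^{-1}=\mathbf I+\frac{\mathbf G}T-\beta\Big(\mathbf I+\frac{\mathbf G}T\Big)(\mathbf I-\mathbf W^{7T})(\mathbf I-\beta\mathbf W^{7T})^{-1}.$$
The matrix $\mathbf G(\mathbf I-\mathbf W^{7T})=\sum_{s<7T}\mathbf W^s$ has norm at most $7T$, and $\beta\le2^{-7}$. So the last term has norm at most $9\beta/(1-\beta)<1/8$. Taking symmetric and skew-symmetric parts proves the lemma. □

*Proof of Theorem 4.5.* Let $g=\mathbf QY^k$ and $v=Y^k-\mathbf Bg=\mathbf Hg$. Then $\nabla\varphi(v)=g$ and $\langle g,v\rangle=\langle g,Y^k\rangle$. Since $X^{k+1}=v+(\mathbf B-\frac12\mathbf I)g$, Lemma 4.4 gives
$$\varphi(X^{k+1})\le\varphi(v)-\tfrac12\|g\|^2+\tfrac47\big(\tfrac9{64}+\tfrac14\big)\|g\|^2\le\varphi(v)-\tfrac14\|g\|^2.$$
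By convexity, $\varphi(v)\le\varphi(u)+\langle g,Y^k-u\rangle$ for every $u$. Combine the cases $u=X^k$ and $u=0$ with weights $1-\alpha_k$ and $\alpha_k$:
$$
\begin{aligned}
\varphi(X^{k+1})&\le(1-\alpha_k)\varphi(X^k)+\alpha_k\langle g,Z^k\rangle-\tfrac14\|g\|^2\\
&=(1-\alpha_k)\varphi(X^k)+\alpha_k^2\big(\|Z^k\|^2-\|Z^{k+1}\|^2\big).
\end{aligned}
$$
This is the usual recursion for Nesterov's method. Divide by $\alpha_k^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$. For $k\ge1$ we obtain $\varphi(X^k)\le4\|X^0\|^2/(k+1)^2$. Therefore
$$\|X^k\|^2\le2\|\mathbf H\|\,\varphi(X^k)\le\frac{9(1+\Delta\chi/T)}{k^2}\|X^0\|^2,$$
which is at most $\frac14\|X^0\|^2$ at the end of a run.

A run has at most $7\sqrt{1+\Delta\chi/T}$ iterations of $7T$ rounds each. For integer weights take $\Delta$ integral, so that $T=n\Delta$, and take $\chi=n^2/2$ by (3). Then $T(T+\Delta\chi)\le\Delta^2n^3$. □

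## C Convergence of DualDiAG

The function $\Phi$ is $\frac1\sigma$-smooth and $\frac1L$-strongly convex. All of $X^k,Y^k,Z^k$ are feasible for (2). Put
$$g=\Pi\Theta^k,\qquad e_k=\Pi E^k,\qquad\hat Z^k=Z^k+e_k,\qquad a_k=\frac{\sigma k(k+1)}{16}.$$
Then $a_{k+1}=a_k+\gamma_k$ and $\alpha_k=\gamma_k/a_{k+1}$.

From (7) and $\|\mathbf C\Pi\|\le\frac12$,
$$\hat Z^{k+1}=\hat Z^k-\gamma_kg,\qquad\|e_{k+1}\|^2\le\tfrac12\|e_k\|^2+\tfrac12\gamma_k^2\|g\|^2.$$
Write $\Phi^*=\Phi(Y^*)$. Smoothness and convexity give, respectively,
$$\Phi(X^{k+1})\le\Phi(Y^k)-\tfrac\sigma2\big(\|g\|^2-\|\mathbf Cg\|^2\big)\le\Phi(Y^k)-\tfrac{3\sigma}8\|g\|^2,$$
$$a_{k+1}(\Phi(Y^k)-\Phi^*)\le a_k(\Phi(X^k)-\Phi^*)+\gamma_k\langle g,Z^k-Y^*\rangle.$$
Define $\Psi_k=a_k(\Phi(X^k)-\Phi^*)+\frac12\|\hat Z^k-Y^*\|^2+\|e_k\|^2$. Adding these relations,
$$
\begin{aligned}
\Psi_{k+1}-\Psi_k&\le\big(\gamma_k^2-\tfrac{3\sigma}8a_{k+1}\big)\|g\|^2-\gamma_k\langle g,e_k\rangle-\tfrac12\|e_k\|^2\\
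&\le\big(\tfrac32\gamma_k^2-\tfrac{3\sigma}8a_{k+1}\big)\|g\|^2\le0.
\end{aligned}
$$
By strong convexity,
$$\|X^k-Y^*\|^2\le\frac L{a_k}\|X^0-Y^*\|^2\le\frac{16\kappa}{k^2}\|X^0-Y^*\|^2.$$
So the distance to $Y^*$ halves between restarts. Since $\|\nabla\Phi(X)-\Theta^*\|\le\|X-Y^*\|/\sigma$, we reach (8) after $\lceil\log_2\frac1\varepsilon\rceil$ halvings. Each iteration uses one evaluation of $\nabla\Phi$ and two runs of DiAG. This proves Theorem 5.1. □

## D Proof of the lower bounds

### D.1 The hard graphs

Put $n_1=\lfloor n/2\rfloor$ and $n_2=\lfloor\sqrt\chi\rfloor$. We use two families of graphs.

- The *double ring* has nodes $\mathbb Z_\ell\times\{1,2\}$, where $2\le\ell\le n_1$. Each node receives from both nodes of the next layer. The eigenvalues are $2$ and $2-2e^{2\pi\mathrm ik/\ell}$.
- The *undirected cycle* has $\ell$ nodes, where $3\le\ell\le n_2$. The eigenvalues are $4\sin^2(\pi k/\ell)$.

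Both Laplacians are normal. Their pseudoinverses have norm at most $\ell$ and $\ell^2$ respectively, so these graphs belong to $\mathcal G(n,\chi)$.

Let $\mathcal S$ be the set of all the eigenvalues above that are indexed by $0<k<\ell$. Each $\lambda\in\mathcal S$ has a Fourier eigenvector $\xi$ with $|\xi_v|=1$ for every node $v$ and $\sum_v\xi_v=0$.

### D.2 Polynomials bounded on $\mathcal S$

We first prove a sampling inequality of Remez type for Farey fractions.

**Lemma D.1.** *Let $m,N$ be integers with $1\le N\le m/50$. Let $\delta=20/m$ and $t_0\in\mathbb R$. Suppose that an entire function $h$ satisfies*

- *$|h(t)|\le e^N|h(t_0)|$ for all complex $t$ with $|t-t_0|\le4\delta$, and*
- *$|h|\le1$ at every non-integer fraction with denominator at most $m$ in $I=[t_0-\delta,t_0+\delta]$.*

*Then $|h(t_0)|\le e^{11N}$.*

*Proof.* Consecutive Farey fractions of order $m$ with denominators $q\le q'$ satisfy $q+q'>m$. The gap between them has length $1/(qq')\le2/(qm)$. No gap is longer than $1/m$, so the gaps inside $I$ have total length at least $38/m$.

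Fractions with denominators in $[2^s,2^{s+1})$ are at least $4^{-s-1}$ apart, so at most $1+160\cdot4^s/m$ of them lie in $I$. Hence the gaps inside $I$ with $q\le m/128$ have total length at most
$$\sum_{s\ge0:\ 2^s\le m/128}\frac4{2^sm}\Big(1+\frac{160\cdot4^s}m\Big)\le\frac{18}m.$$
Every other gap has length at most $256/m^2$, so there are at least $5m/64$ of them. Since $I$ contains at most one integer, it contains at least $m/13$ non-integer fractions, and these are at least $m^{-2}$ apart.

Taking every $\lfloor m/(13N)\rfloor$-th of them gives points $t_1<\dots<t_N$ that are at least $\delta/(520N)$ apart. At $t_0$, the Lagrange interpolant of $h$ on these points has modulus at most
$$\sum_{s=1}^N\frac{(520N)^{N-1}}{(s-1)!\,(N-s)!}=\frac{(1040N)^{N-1}}{(N-1)!}\le(1040e)^N.$$
By Hermite's formula, the interpolation error at $t_0$ is
$$\frac1{2\pi\mathrm i}\oint_{|z-t_0|=4\delta}\frac{h(z)}{z-t_0}\prod_{s=1}^N\frac{t_0-t_s}{z-t_s}\,dz.$$
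Its modulus is at most $(e/3)^N|h(t_0)|$. Hence $|h(t_0)|\le(1040e)^N/(1-e/3)\le e^{11N}$. □

**Lemma D.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le J\le c_0\sqrt n$. Let $p$ be a complex polynomial of degree at most $K=J\sqrt{n\chi}$ with $|p|\le1$ on $\mathcal S$. Then*
$$|p(4\sin^2\pi t)|\le e^{C_0J}\qquad\text{for all complex }t\text{ with }|t|\le80/n_2.$$

*Proof.* All implicit constants are absolute and independent of $c_0$. Note that $K\ge n$, and that a small $c_0$ forces $n$ to be large.

*Directed rings.* Let $h_1(t)=p(2-2e^{2\pi\mathrm it})$, and let $t_0$ maximize $|h_1|$ on $\mathbb R$. The maximum principle, inside and outside the unit circle, gives
$$|p(2-2z)|\le|h_1(t_0)|\max(1,|z|)^K.\tag{12}$$
So Lemma D.1 applies with $m=n_1$ and $N=\lceil160\pi K/n_1\rceil$. Here $N=O(K/n)=O(c_0n)$, which is at most $n_1/50$ for small $c_0$. We conclude that $|h_1(t_0)|\le e^{O(K/n)}$.

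*Undirected cycles.* Let $h(t)=p(4\sin^2\pi t)$ and $\rho=400/\sqrt n<1/2$. On the disc $|t|\le\rho$ we have $|4\sin^2\pi t|=O(1/n)$. By (12), there is $a>0$ with $a=O(K/n)$ such that $|h|\le e^{a/4}$ on this disc. Define
$$\psi(t)=a\Big(\frac{\operatorname{Re}(t^2)}{\rho^2}+\frac{2|\operatorname{Im}t|}\rho\Big),\qquad M=\max_{|t|\le\rho}|h(t)|e^{-\psi(t)}.$$
The function $\psi$ is $(4a/\rho)$-Lipschitz on the disc. It is at least $a$ on the boundary circle, and at least $a/4$ at real points with $|t|\ge\rho/2$.

Put $\delta=20/n_2$ and $N=\lceil16a\delta/\rho\rceil$. Then $4\delta\le\rho/2$. Also $N=O(K/\sqrt{n\chi})=O(J)$, which is at most $n_2/50$ for small $c_0$.

On the upper and lower half-discs, $|h|e^{-\psi}$ is the modulus of a holomorphic function. So either $M\le1$, or $M$ is attained at a real point $t_0$ with $|t_0|<\rho/2$. In the second case the Lipschitz bound gives $|h(t)|\le e^N|h(t_0)|$ for $|t-t_0|\le4\delta$. Lemma D.1 with $m=n_2$ then gives $M\le|h(t_0)|\le e^{11N}$.

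Finally, $\psi(t)\le N$ for $|t|\le4\delta$. In both cases $|h(t)|\le e^{12N}$ there. □

### D.3 Averaging

We take $c=\min\{c_0,1/(2C_0)\}$ and then choose $\varepsilon_0$ small. Put $b=\log\frac1\varepsilon$ and $J=cb$, so that $1\le J\le c_0\sqrt n$.

A uniform method with at most $J\sqrt{n\chi}$ rounds outputs $p(\mathbf A)X$, where $p$ is a fixed polynomial of at most that degree. Its guarantee forces $p(0)=1$ and $|p|\le\varepsilon$ on $\mathcal S$. Lemma D.2, applied to $p/\varepsilon$ at $t=0$, gives $e^b\le e^{b/2}$. This contradiction proves part 1 of Theorem 6.2.

### D.4 Optimization

Now put $b=\sqrt\kappa\log\frac1\varepsilon$, $J=cb$ and $j=\lfloor b/12\rfloor-1$. Suppose that the method uses at most $J\sqrt{n\chi}$ rounds.

**The functions.** We use the even–odd splitting of Nesterov's chain quadratic from [Scaman et al., 2017], and twist it by an eigenvector. For $x\in\mathbb C^D\cong\mathbb R^{2D}$, with the conventions $x_0=1$ and $x_{D+1}=0$, let
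$$g_\nu(x)=\frac\sigma2\|x\|^2+\frac{L-\sigma}4\sum_{\substack{0\le k\le D\\k\equiv\nu\ (\mathrm{mod}\ 2)}}|x_k-x_{k+1}|^2,\qquad\nu=0,1.$$
Both functions are $\sigma$-strongly convex and $L$-smooth. The minimizer of $g_0+g_1$ is
$$s_k^*=\frac{q^k-q^{2D+2-k}}{1-q^{2D+2}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge e^{-3/\sqrt\kappa}.$$
Thus $\|s^*\|^2\le q^2/(1-q^2)\le\sqrt\kappa/4$. Fix $D$ so large that $s_{j+1}^*\ge q^{j+1}/2\ge\varepsilon^{1/4}/2$.

Take $\lambda\in\mathcal S$, together with its graph and eigenvector $\xi$. Give node $v$ the loss
$$f_v(s,u)=\tfrac12\big[g_0(s+\bar\xi_vu)+g_1(s-\bar\xi_vu)\big],\qquad(s,u)\in\mathbb C^D\times\mathbb C^D.$$
The change of variables is $\sqrt2$ times an isometry, so $f_v$ is $\sigma$-strongly convex and $L$-smooth. Since $\sum_v\xi_v=0$, the terms linear in $u$ cancel in $\sum_vf_v$, and $\theta^*=(s^*,0)$. Moreover, $\|\nabla f_v(\theta^*)\|=\|\nabla g_1(s^*)\|\le L\|s^*\|$.

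**The iterates.** Consider matrices whose row $v$ equals $(s,\xi_vu)$ for some common $s$ and $u$. Write $x=s+u$ and $x'=s-u$. Every permitted step preserves this form:

- The gradient maps $(x,x')$ to $(\nabla g_0(x),\nabla g_1(x'))$. The conjugate gradient and the proximal map are its inverse and its resolvent, so they also act separately on $x$ and $x'$. All these maps are complex-affine.
- Multiplication by $\mathbf A$ maps $(x,x')$ to $\frac\lambda2(x-x',\,x'-x)$.

The output is therefore given by polynomials $s(\lambda),u(\lambda)$ of degree at most $J\sqrt{n\chi}$. These polynomials are the same for all $\lambda\in\mathcal S$.

By induction over the steps, $x_k$ is divisible by $\lambda^{2\lfloor k/2\rfloor}$ and $x'_k$ is divisible by $\lambda^{2\lceil k/2\rceil-1}$. Indeed, local steps mix only coordinates with equal exponents, and add a constant only to $x_1$. A round mixes coordinates whose exponents differ by one, and multiplies them by $\lambda$. Hence
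$$r(\lambda):=s_{j+1}(\lambda)/s_{j+1}^*$$
is divisible by $\lambda^j$.

**The contradiction.** For $\lambda\in\mathcal S$, the guarantee (8) gives
$$|r(\lambda)-1|\le\frac{\varepsilon(1+\kappa)\|s^*\|}{s_{j+1}^*}\le2\varepsilon^{3/4}\kappa^{5/4}\le2\varepsilon^{1/8}\le\frac12.$$
Let $h(t)=r(4\sin^2\pi t)$. By Lemma D.2, $|h|\le\frac32e^{b/2}$ on the disc $|t|\le80/n_2$. The function $h$ vanishes to order at least $2j$ at $0$, and $|h(1/n_2)|\ge\frac12$. The Schwarz lemma now gives
$$80^{2j}\le3e^{b/2}.$$
We have $j\ge b/12-2$ and $\frac16\log80>\frac12$, so this fails for large $b$, that is, for small $\varepsilon_0$. This proves part 2 of Theorem 6.2. □
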